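\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\title{The Faster Diffuser Wins in a Stochastic Parabolic Model of Language Competition with Homogeneous Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two populations on a flat torus which obey the same logistic law, are driven by the same multiplicative noise and differ only in their diffusion coefficients. The noise is white in time. In space it is smooth, not constant, and invariant in law under translations. We prove that the slower population dies out almost surely and that its ratio to the faster one decays exponentially. This holds in every dimension, for every noise intensity, every pair of distinct diffusion coefficients and all nontrivial initial densities. The outcome is opposite to that found by Dockery, Hutson, Mischaikow and Pernarowski for environments which are constant in time. The proof constructs a submartingale from the translation invariance of the noise and a convexity property of neutral competition. For the language model with Abrams--Strogatz exponent $1\le\alpha<2$ in the same habitat, we deduce that sufficiently weak control of the growth rates and the status cannot save the less mobile language, even if the noise is known in advance. The required bound on the status is deterministic for $\alpha=1$ and depends on the noise path and the initial data for $\alpha>1$. An example shows that translation invariance cannot be dropped.
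\end{abstract}

\noindent\textbf{Keywords:} Evolution of dispersal, Stochastic parabolic system, Competitive exclusion, Language competition, Bounded control.

\noindent\textbf{MSC:} 35R60, 60H15, 92D25, 91F20.

\section{Introduction}
In the model of Abrams and Strogatz \cite{AS}, the fate of a language is decided by its status and by its share of the speakers. Patriarca and Heinsalu \cite{PH} added population growth and movement. Esmaili and Eslahchi \cite{EE} perturbed these equations by a space-dependent environmental noise and treated the status and the growth rates as controls for protecting an endangered language. Their model gives each population its own diffusion coefficient. This raises a question which comes before any optimization. If two languages have equal status and growth and share the same random environment, does a difference in mobility endanger one of them?

Without conversion between the languages, this is the problem of the evolution of dispersal. Hastings \cite{Ha} showed that the slower diffuser invades when the environment varies in space but not in time. Dockery, Hutson, Mischaikow and Pernarowski \cite{DHMP} proved that it excludes the faster one from all positive initial data. In \cite{HMP} it is shown that time-periodic environments can select either competitor or let both coexist. Girardin \cite{Gi} reviews the different situation of strong competition. Ecologists have long argued that unpredictable environments favour dispersal \cite{LCH}. For noise which is white in time, there are rigorous results on linear patch models \cite{ERSS} and on competitors which distribute themselves over patches in fixed proportions \cite{EHS}. For linear equations in a homogeneous space-time environment, Junk \cite{Ju} proved that a more random walk gives a larger partition function in the concave order. An advantage of fast diffusion caused by demographic noise was found by simulation and formal approximation in \cite{WSD,PB}. We know of no earlier exclusion theorem for competing diffusers under environmental noise of arbitrary intensity.

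In this paper we prove such a theorem (Theorem \ref{main}) on a torus, for a common noise which is smooth, not constant in space and invariant in law under translations. If the populations differ only in that $D_1<D_2$, their densities satisfy
\[\limsup_{t\to\infty}\frac1t\log\max_x\frac{f_1(t,x)}{f_2(t,x)}\le-c<0\qquad\text{almost surely,}\]
where $c$ does not depend on the initial densities. No parameter is assumed to be small or large. Theorem \ref{control} shows that sufficiently weak controls do not change this outcome.

The difficulty is that each population sees the crowding left behind by both, which is neither white in time nor independent of its own position. So the linear comparison of \cite{Ju} does not apply. We measure the standing of the faster population by the expected log-odds it would reach if both populations diffused at the mean rate $(D_1+D_2)/2$ from now on. This quantity is convex in the slow density and concave in the fast one. Translating one density has the same effect on it as translating the other in the opposite direction. Together these facts make it a submartingale.

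The concavity of the logistic flow and the log-convexity of a linear flow in its potential are classical. The use of translation invariance with Jensen's inequality is the idea behind \cite{Ju}. What is new is their combination for two interacting populations. From \cite{EE} we use only the model and the exponential substitution. That paper works on a planar domain with Dirichlet data and advection, whereas we use periodic conditions and no advection.

Section 2 presents the model. The submartingale is constructed in Subsection 2.1, extinction is proved in Subsection 2.2, and the controls are treated in Subsection 2.3. Section 3 contains the conclusions. The auxiliary estimates are proved in the Appendix.

\section{Model and Control Problem}
The densities $f_1,f_2$ of the speakers satisfy the It\^o equations
\begin{equation}\label{model}
\begin{aligned}
df_1&=\Big(D_1\Delta f_1+\beta_1f_1\Big(1-\frac{f_1+f_2}{N}\Big)+R\Big)dt+f_1\,dW,\\
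df_2&=\Big(D_2\Delta f_2+\beta_2f_2\Big(1-\frac{f_1+f_2}{N}\Big)-R\Big)dt+f_2\,dW,
\end{aligned}
\end{equation}
where $R=k(s_1f_1^\alpha f_2-s_2f_1f_2^\alpha)$, $N>0$ and $k\ge0$. The growth rates $\beta_i$ and the statuses $s_i\ge0$ are the controls. We make the following assumptions.

\medskip
\noindent\textbf{A.} The habitat is $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, and $0<D_1<D_2$. The initial densities are deterministic, continuous and nonnegative, and neither vanishes identically.

\noindent\textbf{B.} For independent Brownian motions $B_m,B_m'$ with filtration $(\F_t)$,
\[W(t,x)=\sum_{m\in\mathbb Z^d}\sqrt{q_m}\,\big(B_m(t)\cos(m\cdot x)+B'_m(t)\sin(m\cdot x)\big),\]
where $q_m=q_{-m}\ge0$ decays faster than every power of $|m|$. We put $Q=\sum_mq_m$.

\noindent\textbf{C.} There is $\kappa\ne0$ with $q_\kappa>0$.

\medskip
Finitely many modes are allowed. By \textbf{B}, the field $W(\cdot,\cdot+a)$ has the same law as $W$ for every $a$. Most of the analysis concerns the system
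\begin{equation}\label{sys}
\begin{aligned}
du&=\big(D_1\Delta u+u[\beta-\gamma w+\epsilon(1+w)]\big)dt+u\,dW,\\
dv&=\big(D_2\Delta v+v[\beta-\gamma w-\epsilon(1+w)]\big)dt+v\,dW,
\end{aligned}
\qquad w=u+v,
\end{equation}
with constants $\beta\in\mathbb R$, $\gamma\ge0$ and $0\le\epsilon\le\min(1,\gamma/2)$. For $\epsilon=0$ and $\gamma=\beta/N$, this is \eqref{model} with $\beta_1=\beta_2=\beta$ and $R=0$. In particular, it describes two languages of equal status when $\alpha=1$. The parameter $\epsilon$ is a subsidy for the slower population.

All equations are solved path by path. Put $W^s=W-W(s)$. For $t\ge s$, the equation
\begin{equation}\label{lin}
dz=(D\Delta z+Vz+g)dt+z\,dW
\end{equation}
means that $\tilde z=e^{-W^s}z$ satisfies
\begin{equation}\label{gauge}
\partial_t\tilde z=De^{-W^s}\Delta(e^{W^s}\tilde z)+(V-Q/2)\tilde z+e^{-W^s}g.
\end{equation}
For adapted data this agrees with the It\^o interpretation. The maximum and comparison principles therefore hold for each path. The per capita rates in \eqref{sys} are bounded above, so \eqref{sys} has a unique global solution $X_t=(u(t),v(t))$. It is a Markov process, and it is positive and smooth in $x$ for $t>0$.

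We write $\av z$ for the mean of $z$ over $\Omega$, $\|z\|$ for its maximum norm, $\osc z=\max z-\min z$ and $\hat z(m)=\av{ze^{-im\cdot x}}$. For $X=(u,v)$ and $w=u+v$, let
\[\psi(X)=\log\frac{\av v}{\av u},\qquad H(X)=\osc\log u+\osc\log v+\gamma\|w\|,\qquad \nu(X)=\frac{\hat w(\kappa)}{\av w}.\]
The positive constants $c,C$ may change from line to line. They do not depend on $\epsilon$ or on the initial data.

\subsection{Reference Equations}
Let $\bar D=(D_1+D_2)/2$ and $\delta=(D_2-D_1)/2$. The \emph{reference system} is \eqref{sys} with $\epsilon=0$ and with both diffusion coefficients equal to $\bar D$. Let $\psi_{s,T}(X)$ be the value of $\psi$ at time $T$ for the reference solution started from $X$ at time $s$. It depends only on the increments of $W$ after $s$. Put
\[\Psi_T(X)=\E\,\psi_{0,T}(X).\]
Along a reference solution, $r=v/u$ satisfies $\partial_tr=\bar D\Delta r+2\bar D\nabla\log u\cdot\nabla r$. Hence $r$ stays between its initial extrema, and so does $\av v/\av u$. This gives
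\begin{equation}\label{close}
|\psi_{s,T}(X)-\psi(X)|\le H(X)\qquad\text{for all }T\ge s.
\end{equation}

\begin{theorem}\label{convex}\textup{\textbf{(Convexity and Concavity)}}
Let $X=(u_0,v_0)$ be smooth and positive, and let $\phi$ be smooth. Let $(u,v)$ be the reference solution started from $(u_0+\theta\phi,v_0)$, put $h=\log v$, and denote derivatives in $\theta$ at $\theta=0$ by primes. Then $w''\le0$, the function $t\mapsto\min_xh''(t,x)$ is nonnegative and nondecreasing, and
\begin{equation}\label{hess}
\partial_u^2\psi_{0,T}(X)[\phi,\phi]\ge\min_xh''(T,x)+\Big(\frac{\av{u'(T)}}{\av{u(T)}}\Big)^2\ge0.
\end{equation}
The same statement holds for $-\partial_v^2\psi_{0,T}$ with the roles of $u$ and $v$ exchanged.
\end{theorem}
\noindent\textbf{Proof} The nonlinearity is polynomial, so the solution depends smoothly on its positive initial value in $C(\Omega)^2$. The sum $w$ solves the closed equation
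\[dw=(\bar D\Delta w+\beta w-\gamma w^2)dt+w\,dW.\]
Thus $w'$ and $w''$ solve \eqref{lin} with $D=\bar D$ and $V=\beta-2\gamma w$. The first has initial value $\phi$ and no source. The second has initial value $0$ and source $-2\gamma(w')^2$. Therefore $w''\le0$.

Next,
\[\partial_t(h-W)=\bar D\Delta h+\bar D|\nabla h|^2+\beta-Q/2-\gamma w.\]
Two differentiations give $h''(0)=0$ and
\begin{equation}\label{hpp}
\partial_th''=\bar D\Delta h''+2\bar D\nabla h\cdot\nabla h''+2\bar D|\nabla h'|^2-\gamma w''.
\end{equation}
The last two terms are nonnegative, so the assertion about $\min h''$ follows from the maximum principle. Consequently
\[v''=v\big(h''+(h')^2\big)\ge0,\qquad u''=w''-v''\le0.\]
By the Cauchy--Schwarz inequality,
\[(\log\av v)''=\frac{\av{vh''}}{\av v}+\frac{\av{v(h')^2}}{\av v}-\frac{\av{vh'}^2}{\av v^2}\ge\min h''.\]
Since $u''\le0$, we also have $-(\log\av u)''\ge\av{u'}^2/\av u^2$. Adding the two inequalities proves \eqref{hess}. Exchanging $u$ and $v$ preserves the reference system and changes the sign of $\psi$, which gives the last statement. \qed

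\medskip
These derivatives may be taken under the expectation. Indeed, suppose that $|\phi|\le\eta u_0$, and put $I=\gamma\int_0^T\|w\|dt$. Comparison gives $|w'|\le\eta w$ and $|w''|\le2\eta^2w$, and then
\begin{equation}\label{dom}
|z'|\le\eta(1+I)z,\qquad |z''|\le4\eta^2(1+I)^2z\qquad(z=u,v).
\end{equation}
By Lemma \ref{apriori} (see Appendix), $I$ is bounded by a random variable with all moments finite, locally uniformly in $X$. The same applies to variations of $v_0$. For smooth positive $X=(u,v)$ we can therefore define
\[\G_T(X)=\sum_{j=1}^d\Big(\partial_u^2\Psi_T(X)[\partial_ju,\partial_ju]-\partial_v^2\Psi_T(X)[\partial_jv,\partial_jv]\Big)\ge0.\]

\begin{theorem}\label{subm}\textup{\textbf{(Submartingale)}}
Let \textbf{A} and \textbf{B} hold, and let $X_t$ solve \eqref{sys} with $\epsilon=0$. Fix $T\ge1$ and put $Y_t=\Psi_{T-t}(X_t)$. Then, for $1\le s\le t\le T$,
\begin{equation}\label{drift}
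\E[Y_t-Y_s\mid\F_s]=\delta\,\E\Big[\int_s^t\G_{T-r}(X_r)\,dr\Bigm|\F_s\Big]\ge0.
\end{equation}
\end{theorem}
\noindent\textbf{Proof} Write $u_a=u(\cdot+a)$. The law of the noise is invariant under translations, so $\Psi_T(u_a,v_a)=\Psi_T(u,v)$. Equivalently,
\[\Psi_T(u_a,v)=\Psi_T(u,v_{-a}).\]
Apply the Laplacian in $a$ to both sides at $a=0$. This gives
\[\partial_u\Psi_T[\Delta u]+\sum_j\partial_u^2\Psi_T[\partial_ju,\partial_ju]=\partial_v\Psi_T[\Delta v]+\sum_j\partial_v^2\Psi_T[\partial_jv,\partial_jv].\]
Hence, for every horizon $T$,
\begin{equation}\label{key}
\partial_v\Psi_T[\Delta v]-\partial_u\Psi_T[\Delta u]=\G_T.
\end{equation}

Now let $\Theta(r)=\psi_{r,T}(X_r)$, so that $Y_r=\E[\Theta(r)\mid\F_r]$. Start the reference system from $X_r$ at time $r\ge1$. By \eqref{gauge}, the difference between $X_{r+\tau}$ and this reference solution at time $r+\tau$ is
\[\tau\delta\,(-\Delta u(r),\Delta v(r))+o(\tau)\qquad\text{in }C(\Omega)^2.\]
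The flow property and the chain rule show that, for each path, $\Theta$ has the right derivative
\[\dot\Theta(r)=\delta\big(\partial_v\psi_{r,T}(X_r)[\Delta v(r)]-\partial_u\psi_{r,T}(X_r)[\Delta u(r)]\big).\]
Both $\Theta$ and this derivative are continuous, so $\Theta$ is of class $C^1$.

Let $\tau_n$ be the first time in $[s,t]$ at which $\|\Delta u/u\|+\|\Delta v/v\|\ge n$, with $\tau_n=t$ if there is none. By \eqref{dom}, $\mathbf 1_{\{r<\tau_n\}}\dot\Theta(r)$ is integrable in $(r,\omega)$. Since $\psi_{r,T}$ is independent of $\F_r$, conditioning on $\F_r$ and using \eqref{key} gives
\[\E[\Theta(\tau_n)-\Theta(s)\mid\F_s]=\delta\,\E\Big[\int_s^{\tau_n}\G_{T-r}(X_r)\,dr\Bigm|\F_s\Big].\]
Almost surely $\tau_n=t$ for large $n$. By \eqref{close} and Lemma \ref{apriori}, $\sup_{[1,T]}|\Theta|$ is integrable. Dominated convergence on the left and monotone convergence on the right prove \eqref{drift}. \qed

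\subsection{Extinction of the Less Mobile Language}
We first show that the drift in \eqref{drift} accumulates at a linear rate, however rare either language may be.

\begin{theorem}\label{mean}\textup{\textbf{(Growth of the Log-Odds)}}
Let \textbf{A}--\textbf{C} hold, and let $\gamma\ge0$ and $\epsilon=0$. There are $c,C>0$ such that every solution of \eqref{sys} satisfies
\begin{equation}\label{growth}
\E\,\psi(X_T)-\psi(X_0)\ge cT-C(1+\gamma\|w(0)\|)\qquad\text{for all }T\ge1.
\end{equation}
\end{theorem}
\noindent\textbf{Proof} Let $y(t)=\E Y_t$, which is nondecreasing on $[1,T]$. We have $y(T)=\E\psi(X_T)$. By \eqref{close} and Lemma \ref{apriori},
\[y(1)\ge\psi(X_0)-C(1+\gamma\|w(0)\|).\]
It therefore suffices to prove that $y(T)-y(1)\ge cT-C$. By Lemmas \ref{apriori} and \ref{mode}, there are $L,\eta,p>0$, independent of the initial data, such that
\[A_s=\{H(X_s)\le L,\ |\nu(X_s)|\ge\eta\}\quad\text{satisfies}\quad\PP(A_s)\ge p\quad\text{for }s\ge2.\]

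Suppose first that $\gamma=0$. Lemma \ref{lower}(i) gives $\E\G_{T-s}(X_s)\ge c$ for $2\le s\le T-2$, and \eqref{drift} proves the claim. Denote the constants of \eqref{growth} in this case by $c_0,C_0$.

Now let $\gamma>0$. Choose $T_1\ge1$ such that
\[c_0T_1\ge C_0+L+\E K_{0,1}+2,\]
where $K$ is the random variable of Lemma \ref{apriori}. Fix $s\in[2,T-T_1]$. We distinguish between small and large total populations at time $s$.

Let $(u^\ell,v^\ell)$ solve \eqref{sys} with $\gamma=\epsilon=0$, starting from $X_s$ at time $s$. By comparison,
\[u\le u^\ell,\qquad v^\ell\exp\Big(-\gamma\int_s^t\|w\|dr\Big)\le v\le v^\ell.\]
Suppose that $\|w(s)\|\le\mu\le1$. On $[s,s+T_1]$ we then have
\[\gamma\|w\|\le\min\{\mu\Lambda,\ (1+\gamma)K_{s,s+T_1}\}.\]
Here $\Lambda$ is $\gamma$ times the sum of the maxima of the two linear solutions started from $1$. The pair $(\Lambda,K_{s,s+T_1})$ is independent of $\F_s$, and its law does not depend on $s$. By dominated convergence, we can fix $\mu>0$ so that
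\[\E\Big[\gamma\int_s^{s+T_1}\|w\|dr\Bigm|\F_s\Big]\le1\qquad\text{on }\{\|w(s)\|\le\mu\}.\]
The linear case and \eqref{close} now show that, on $A_s\cap\{\|w(s)\|\le\mu\}$,
\[\E[Y_{s+T_1}-Y_s\mid\F_s]\ge c_0T_1-C_0-1-L-\E K_{0,1}\ge1.\]
Outside this event the left side is nonnegative by Theorem \ref{subm}.

On $A_s\cap\{\|w(s)\|>\mu\}$, we have $|\hat w(s,\kappa)|\ge\eta e^{-L}\mu$. Lemma \ref{lower}(ii) then gives $\G_{T-s}(X_s)\ge c_1$ for a constant $c_1>0$. Combining the two events,
\[p\le y(s+T_1)-y(s)+c_1^{-1}\E\G_{T-s}(X_s).\]
Integrate over $s\in[2,T-T_1]$ and use \eqref{drift} and the monotonicity of $y$. The result is
\[p\,(T-T_1-2)\le\Big(T_1+\frac1{c_1\delta}\Big)\big(y(T)-y(1)\big),\]
which also holds trivially if $T<T_1+2$. \qed

\medskip
The next theorem is the main result. Its case $\epsilon=0$ concerns two populations which differ only in mobility.

\begin{theorem}\label{main}\textup{\textbf{(The Faster Diffuser Wins)}}
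Let \textbf{A}--\textbf{C} hold, and let $\beta\in\mathbb R$ and $\gamma>0$. There are $c_*>0$ and $\epsilon_*\in(0,\min(1,\gamma/2)]$, independent of the initial data, with the following property. For $0\le\epsilon\le\epsilon_*$, the solution of \eqref{sys} satisfies, almost surely,
\begin{equation}\label{ext}
\limsup_{t\to\infty}\frac1t\log\Big\|\frac{u(t)}{v(t)}\Big\|\le-c_*,\qquad
\limsup_{t\to\infty}\frac1t\log\|u(t)\|\le-c_*.
\end{equation}
If $\epsilon=0$, then also
\begin{equation}\label{surv}
\liminf_{t\to\infty}\frac1t\int_0^t\av{v(s)}\,ds\ge\frac{\beta-Q/2}{\gamma}\qquad\text{a.s.}
\end{equation}
\end{theorem}
\noindent\textbf{Proof} For $t\ge1$, let $X^0=(u^0,v^0)$ solve \eqref{sys} with $\epsilon=0$, starting from $X_t$ at time $t$. Lemma \ref{apriori} gives $\E[\gamma\|w(t)\|\mid\F_{t-1}]\le C$. By Theorem \ref{mean}, we can fix $T_0\ge1$, independent of $t$, $\epsilon$ and the initial data, such that
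\[\E[\psi(X^0_{t+T_0})-\psi(X_t)\mid\F_{t-1}]\ge2.\]

By Lemma \ref{apriori} again, $1+\|w\|+\|w^0\|\le K$ on $[t,t+T_0]$. The variable $K$ is integrable and independent of $\F_{t-1}$, and its law does not depend on $t$, $\epsilon$ or the initial data. Put
\[r(s)=\|\log(u/u^0)(s)\|+\|\log(v/v^0)(s)\|.\]
The per capita rates of $X$ and $X^0$ differ by at most $CK\min(1,r+\epsilon)$. The maximum principle for the two ratios gives
\[r(s)\le CK\int_t^s\min(1,r+\epsilon)\,ds'.\]
By Gronwall's inequality,
\[|\psi(X_{t+T_0})-\psi(X^0_{t+T_0})|\le r(t+T_0)\le\min\big(CKT_0,\ \epsilon e^{CKT_0}\big).\]
By dominated convergence, there is $\epsilon_*>0$ such that the right side has expectation at most $1$ for $\epsilon\le\epsilon_*$. For these $\epsilon$,
\[\E[\psi(X_{t+T_0})-\psi(X_t)\mid\F_{t-1}]\ge1.\]

Let $t_j=1+jT_0$ and $\xi_j=\psi(X_{t_{j+1}})-\psi(X_{t_j})$. The variable $\xi_j$ is $\F_{(j+2)T_0}$-measurable, and $\E[\xi_j\mid\F_{jT_0}]\ge1$. By Lemma \ref{apriori}, the variables
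\[\sup_{t_j\le t\le t_{j+1}}\big(|\psi(X_t)-\psi(X_{t_j})|+H(X_t)\big)\]
are bounded in $L^2$. By the Borel--Cantelli lemma, they are $o(j)$ almost surely. Along even $j$, and along odd $j$, the variables $\xi_j-\E[\xi_j\mid\F_{jT_0}]$ are martingale differences bounded in $L^2$. The strong law for martingales therefore gives
\[\liminf_{t\to\infty}\frac{\psi(X_t)}t\ge\frac1{T_0}=:c_*.\]
Since $\log\|u/v\|\le-\psi+H$, $\gamma\|v\|\le H$ and $H(X_t)=o(t)$, we obtain \eqref{ext}. Finally, \eqref{surv} follows from $\|u(t)\|\to0$ and Lemma \ref{logmean} with $z=v$ and $\varphi=1$. \qed

\medskip
If $v$ is absent and $\epsilon=0$, Lemma \ref{logmean} shows that $u$ satisfies \eqref{surv}. So for $Q<2\beta$ each language survives on its own, and the extinction of the slower one is caused by competition. For $Q\ge2\beta$ the estimates \eqref{ext} still hold, but we do not assert that the faster population survives.

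\subsection{Effect of the Controls}
We return to \eqref{model}. In the next theorem the controls are bounded measurable functions of $(t,x)$, and they may be chosen separately for each path of the noise. Thus both adapted and anticipating policies are covered.

\begin{theorem}\label{control}\textup{\textbf{(Weak Controls Cannot Prevent Extinction)}}
Let \textbf{A}--\textbf{C} hold, and let $\beta>0$ and $1\le\alpha<2$. There are a constant $\epsilon_0>0$, independent of the initial data, and an almost surely finite random variable $M\ge1$ with the following property. For almost every path, and for all $k\ge0$ and all controls such that
\begin{equation}\label{small}
|\beta_1-\beta|\le\epsilon_0,\qquad|\beta_2-\beta|\le\epsilon_0,\qquad 0\le ks_1M^{\alpha-1}\le\epsilon_0,\qquad s_2\ge0,
\end{equation}
the solution of \eqref{model} is global, and \eqref{ext} holds with $(f_1,f_2)$ in place of $(u,v)$.
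\end{theorem}
\noindent\textbf{Proof} Let $(u,v)$ solve \eqref{sys} with $\gamma=\beta/N$, $\epsilon=\epsilon_*$ and the initial data of \eqref{model}. By Theorem \ref{main},
\[M=1+\sup_{t\ge0}\|u(t)\|\]
is almost surely finite. Put $\epsilon_0=\epsilon_*/(1+1/N)$, and note that $\epsilon_0\le\beta/2$.

The reaction terms of \eqref{model} are locally Lipschitz, so there is a unique maximal nonnegative solution. Let $f=f_1+f_2$, and let $V_1,V_2$ be the per capita reaction rates. As long as $f_1\le M$, condition \eqref{small} gives
\begin{align*}
V_1&\le\beta-\gamma f+\epsilon_0(1+f/N)+ks_1f_1^{\alpha-1}f_2\le\beta-\gamma f+\epsilon_*(1+f),\\
V_2&\ge\beta-\gamma f-\epsilon_0(1+f/N)-ks_1f_1^{\alpha}\ge\beta-\gamma f-\epsilon_*(1+f).
\end{align*}
In \eqref{sys}, each reaction term is nonincreasing in the other density. The comparison principle for two-species competitive systems, applied after the substitution \eqref{gauge}, gives $f_1\le u$ and $f_2\ge v$. Since $u\le M-1$, the density $f_1$ never reaches $M$. So these inequalities hold on the whole interval of existence.

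On that interval,
\[V_2\le2\beta+k(\sup s_2)Mf_2^{\alpha-1}-\gamma f_2/2,\]
which is bounded above because $\alpha<2$. Hence the solution is global, and \eqref{ext} carries over from $(u,v)$. \qed

\medskip
For $\alpha=1$ the variable $M$ drops out of \eqref{small}, and only $s_1-s_2$ enters the model. The condition on the statuses then becomes $k(s_1-s_2)\le\epsilon_0$. For $1<\alpha<2$, which includes the value $1.31$ fitted in \cite{AS}, let $s_1\le\bar s$. Extinction then occurs on the event $\{k\bar sM^{\alpha-1}\le\epsilon_0\}$, whose probability tends to $1$ as $k\bar s\to0$.

The last theorem shows that some bound on the controls is necessary, and that the invariance of the noise cannot be dropped.

\begin{theorem}\label{limits}\textup{\textbf{(Role of the Assumptions)}}
Let \textbf{A} hold, and let $\beta_1=\beta_2=\beta>0$ in \eqref{model}.

\noindent\textup{(i)} Let \textbf{B} hold, let $\alpha=1$, and let $\sigma=k(s_1-s_2)$ be a constant with $Q/(2N)<\sigma\le\beta/N$. Then $\liminf_{t\to\infty}t^{-1}\int_0^t\av{f_1}ds>0$ almost surely.

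\noindent\textup{(ii)} Let $k=0$ and $W(t,x)=b(1+\cos x_1)B(t)$, where $B$ is a Brownian motion and $b^2>2\beta$. If $D_1$ is small enough and $D_2$ is large enough, then $\av{f_2(t)}\to0$ and $\liminf_{t\to\infty}t^{-1}\int_0^t\av{f_1}ds>0$ almost surely.
\end{theorem}
\noindent\textbf{Proof} Put $\gamma=\beta/N$. In both cases the per capita rate of $f_i$ is at most $\beta-\gamma f_i$. The proof of Lemma \ref{apriori}(i) applies, since it does not use the invariance of the noise. With the Borel--Cantelli lemma it gives $\|f_i(t)\|=o(t)$. Below, $\mathcal M$ denotes various martingales whose quadratic variations grow at most linearly, so that $\mathcal M_t=o(t)$.

(i) Since $\av{f_2^2}\ge\av{f_2}^2$, It\^o's formula gives
\[d\log\av{f_2}\le(\beta-\gamma\av{f_2})dt+d\mathcal M.\]
Thus the derivative of $\exp(\gamma\int_0^t\av{f_2}ds)$ is at most $e^{\beta t+o(t)}$, and so $\limsup t^{-1}\int_0^t\av{f_2}ds\le N$. The per capita rate of $f_1$ is $\beta-\gamma f_1-(\gamma-\sigma)f_2$. Lemma \ref{logmean} with $\varphi=1$ gives
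\[\gamma\liminf_{t\to\infty}\frac1t\int_0^t\av{f_1}ds\ge\sigma N-Q/2>0.\]

(ii) Let $z\ge f_2$ solve \eqref{lin} with $D=D_2$, $V=\beta$, $g=0$ and the initial value of $f_2$. Put $n=\av{z\cos x_1}/\av z$. By It\^o's formula,
\[d\log\av z=\Big(\beta-\frac{b^2}2(1+n)^2\Big)dt+d\mathcal M,\qquad dn=(-D_2n+\ell)dt+d\mathcal M,\]
where $|\ell|\le2b^2$. Since $n$ is bounded, its time average is asymptotically at most $2b^2/D_2$ in absolute value. For large $D_2$, Jensen's inequality then shows that $\av z$ decays exponentially.

Choose a smooth $\varphi$ with $\av{\varphi^2}=1$, concentrated so close to $\{x_1=\pi\}$ that $b^2\av{\varphi^2(1+\cos x_1)^2}<\beta$. If $D_1\av{|\nabla\varphi|^2}<\beta/2$, Lemma \ref{logmean} shows that the time average of $\av{\varphi^2f_1}$ has a positive lower limit. \qed

\section{Conclusions}
In a periodic habitat with a common, statistically homogeneous noise which is white in time and not constant in space, lower mobility alone is enough to destroy a language. Our results are as follows.
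\begin{itemize}
\item The expected log-odds of the reference system with diffusion coefficient $(D_1+D_2)/2$ is a submartingale for the true system (Theorem \ref{subm}).
\item Of two populations which differ only in mobility, the slower dies out almost surely at an exponential rate, whatever the intensity of the noise (Theorem \ref{main}).
\item Controls which satisfy \eqref{small} cannot prevent this, even if they anticipate the noise (Theorem \ref{control}).
\item For $\alpha=1$, equal growth rates and $Q<2\beta$, the infimum of the constant advantages $k(s_1-s_2)$ which save the slower language is positive and at most $Q/(2N)$ (Theorems \ref{control} and \ref{limits}).
\item Without translation invariance the slower population can win (Theorem \ref{limits}).
\end{itemize}
The identity \eqref{key} uses that there are exactly two populations. We leave open whether the fastest of three or more always wins, and whether Theorem \ref{main} has an analogue on $\mathbb R^d$.

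\appendix
\section*{Appendix}
Lemmas \ref{apriori} and \ref{mode} also hold when $D_1=D_2$, and so they apply to the reference system. For $s<t$ put
\[Z_{s,t}=\sup_{s\le r\le t}\|W(r)-W(s)\|_{C^2(\Omega)},\qquad K_{s,t}=Ce^{CZ_{s,t}}.\]
These variables are independent of $\F_s$, and their laws depend only on $t-s$. By Fernique's theorem, $Z_{s,t}$ has Gaussian tails, so $K_{s,t}$ has all moments finite.

We use the following theorem of Aronson \cite{Ar}. If $|a|\le1$, then for time differences up to $1$ the fundamental solution of $\partial_t-D\Delta-a\cdot\nabla$ is bounded above and below by positive multiples of Gaussian kernels, with constants depending only on $D$ and $d$.

The drift in \eqref{gauge} on $[s,s+1]$ is at most $CZ$, where $Z=Z_{s,s+1}$. Rescale, apply Aronson's theorem on $O(1+Z^2)$ consecutive intervals, and periodize. If $|V|\le V_0$, we find that the kernel $\Gamma$ of \eqref{lin} satisfies
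\begin{equation}\label{kernel}
|\log\Gamma(t,x;t',x')|\le C(1+Z^2+V_0)\qquad\text{for }t,t'\in[s,s+1],\ t-t'\ge\tfrac12.
\end{equation}

\begin{lem}\label{apriori}
Let \textbf{A} and \textbf{B} hold. If the constant in $K$ is large enough, every solution of \eqref{sys} has the following properties.

\noindent\textup{(i)} $\gamma\|w(t)\|\le K_{s,t}\min\{1+(t-s)^{-1},\ 1+\gamma\|w(s)\|\}$ for $t>s\ge0$.

\noindent\textup{(ii)} $H(X_t)\le K_{t-1,t}$ for $t\ge1$.

\noindent\textup{(iii)} $d\psi(X_t)=\ell_t\,dt+d\mathcal M_t$, where $|\ell_t|\le C(1+\gamma\|w(t)\|)$ and $\mathcal M$ is a martingale whose quadratic variation has rate at most $4Q$.
\end{lem}
\noindent\textbf{Proof} Part (i) is trivial for $\gamma=0$. For $\gamma>0$, the per capita rate of $z=u$ or $z=v$ is at most $\beta+1-\gamma z/2$. By \eqref{gauge}, $\tilde z$ is bounded by the solution of
\[\dot y=Ay-By^2,\qquad y(s)=\|z(s)\|,\]
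where $A=C(1+Z_{s,t}^2)$ and $B=\gamma e^{-Z_{s,t}}/2$. This solution is at most $\max(y(s),A/B)$, and also at most $A/B+1/(B(t-s))$. This proves (i).

By (i), the per capita rates are bounded by $CK_{t-1,t}$ on $[t-\frac12,t]$. Apply \eqref{kernel} on this interval and enlarge the constant in $K$ to obtain (ii). Part (iii) is It\^o's formula for $\log\av u$ and $\log\av v$. \qed

\begin{lem}\label{mode}
Let \textbf{A}--\textbf{C} hold and let $\epsilon=0$. There is $c>0$ such that $\E|\nu(X_t)|^2\ge c$ for all $t\ge2$ and all initial data. In particular, $\PP(|\nu(X_t)|^2\ge c/2)\ge c/2$.
\end{lem}
\noindent\textbf{Proof} Put $\rho=w/\av w$ and $\chi=e^{-i\kappa\cdot x}$, so that $\nu=\av{\rho\chi}$ and $|\nu|\le1$. It\^o's formula gives
\[d\nu=\ell\,dt+\av{\rho(\chi-\nu)\,dW},\qquad|\ell|\le C(1+\gamma\|w\|).\]
The quadratic variation of $\nu$ with $\bar\nu$ has rate
\[\sum_mq_m\big|\av{\rho(\chi-\nu)e^{im\cdot x}}\big|^2\ge q_\kappa(1-|\nu|^2)^2,\]
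where we kept only the term $m=\kappa$. By Lemma \ref{apriori}, $\E|\ell|^2\le C$ for $t\ge1$. Hence $y=\E|\nu|^2$ satisfies $\dot y\ge q_\kappa-C\sqrt y$ for $t\ge1$. It follows that
\[y(t)\ge\min\{q_\kappa/2,\ q_\kappa^2/(4C^2)\}\qquad\text{for }t\ge2.\]
The last assertion follows from $|\nu|\le1$. \qed

\begin{lem}\label{lower}
Let \textbf{A}--\textbf{C} hold. For each $L>0$ there is $c_L>0$ such that every smooth positive $X=(u_0,v_0)$ with $H(X)\le L$ satisfies the following, where $w_0=u_0+v_0$.

\noindent\textup{(i)} If $\gamma=0$ and $T\ge2$, then $\G_T(X)\ge c_L|\nu(X)|^2$.

\noindent\textup{(ii)} If $\gamma>0$ and $T\ge1$, then $\G_T(X)\ge c_L|\hat w_0(\kappa)|^2$.
\end{lem}
\noindent\textbf{Proof} (i) The reference system is linear. Hence $\av{u(T)}=\av{Pu_0}$, where $P>0$ is the value at time $0$ of the pathwise adjoint solution with terminal value $1$. Taking the adjoint of \eqref{gauge} shows that $P$ is also the value at time $T$ of the forward solution started from $1$ and driven by $W(T)-W(T-t)$. This noise has the same law as $W$.

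Put $\bar P=P/\av P$. Lemma \ref{mode}, applied to the reference system with $u=v$, gives $\E|\widehat{\bar P}(\kappa)|^2\ge c$. The law of $\bar P$ is invariant under translations, so its Fourier coefficients are orthogonal in $L^2(\PP)$. By \eqref{hess},
\[\G_T(X)\ge\E\frac{|\av{\bar P\,\nabla u_0}|^2}{\av{\bar Pu_0}^2}
\ge\frac1{\|u_0\|^2}\sum_m|m|^2|\hat u_0(m)|^2\,\E|\widehat{\bar P}(m)|^2
\ge ce^{-2L}\frac{|\hat u_0(\kappa)|^2}{\av{u_0}^2}.\]
The same holds for $v_0$. Since $\nu(X)$ is a convex combination of $\hat u_0(\kappa)/\av{u_0}$ and $\hat v_0(\kappa)/\av{v_0}$, part (i) follows.

(ii) Fix $z_0$ with $\PP(Z_{0,1}\le z_0)\ge\frac12$, and work on this event. Constants may now depend on $L$. By Lemma \ref{apriori}(i), the reference solution has $w\le C$ on $[0,1]$. By the maximum principle, $u/\av{u_0}$ and $v/\av{v_0}$ lie between two positive constants on this interval.

Use the notation of Theorem \ref{convex} with $\phi=\partial_ju_0$. By \eqref{hpp}, the function $vh''$ solves \eqref{lin} with $V=\beta-\gamma w$, initial value $0$ and a source which is at least $-\gamma vw''\ge0$. The lower bound in \eqref{kernel} gives
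\[\min_xh''(1,x)\ge c\int_0^{1/2}\av{-w''(t)}\,dt.\]
Integrating equation \eqref{gauge} for $-w''\ge0$ over $\Omega$ gives
\[\av{-w''(t)}\ge c\int_0^t\av{(w')^2}ds\qquad\text{for }t\le1.\]
Since $\min h''$ is nondecreasing in time, \eqref{hess} now yields, for every $T\ge1$,
\[\partial_u^2\psi_{0,T}(X)[\partial_ju_0,\partial_ju_0]\ge c\int_0^{1/4}\av{(w')^2}\,dt.\]
The corresponding bound holds for $-\partial_v^2\psi_{0,T}(X)[\partial_jv_0,\partial_jv_0]$.

Let $\zeta_j$ be the sum of the two first variations $w'$ which appear in these bounds. It solves \eqref{lin} with $V=\beta-2\gamma w$, no source and initial value $\partial_jw_0$. Test its equation \eqref{gauge} on $[0,\frac14]$ against $(1-4t)e^{-i\kappa\cdot x}$, and move all derivatives onto the test function. This gives
\[\kappa_j^2\,|\hat w_0(\kappa)|^2\le C\int_0^{1/4}\av{\zeta_j^2}\,dt.\]
Sum over $j$ and take expectations. The contribution of $\{Z_{0,1}>z_0\}$ to $\G_T$ is nonnegative by Theorem \ref{convex}, so (ii) follows. \qed

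\begin{lem}\label{logmean}
Let $W$ be as in \textbf{B} or as in Theorem \ref{limits}\textup{(ii)}, and write $\E W(t,x)^2=tQ(x)$; in the second case $Q(x)$ replaces $Q$ in \eqref{gauge}. Let $z>0$ solve \eqref{lin} with $g=0$ and adapted $V$, and suppose that $\log\|z(t)\|\le o(t)$ almost surely. Then, for each smooth $\varphi$ with $\av{\varphi^2}=1$,
\[\limsup_{t\to\infty}\frac1t\int_1^t\av{\varphi^2V}\,ds\le D\av{|\nabla\varphi|^2}+\frac12\av{\varphi^2Q}\qquad\text{a.s.}\]
\end{lem}
\noindent\textbf{Proof} By It\^o's formula,
\[d\av{\varphi^2\log z}=\av{\varphi^2(D\Delta z/z+V-Q/2)}\,dt+\av{\varphi^2dW}.\]
Integration by parts gives
\[\av{\varphi^2\Delta z/z}=\av{|\varphi\nabla\log z-\nabla\varphi|^2}-\av{|\nabla\varphi|^2}\ge-\av{|\nabla\varphi|^2}.\]
Integrate in time and divide by $t$. The process $\av{\varphi^2W}$ is a multiple of a Brownian motion, so it is $o(t)$. \qed

\end{document}
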